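# Fairness vs Ranking Performance: Characterizing the Optimal Scoring Rules under AUC-Based Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores are commonly evaluated by the area under the ROC curve (AUC), and their fairness by comparing AUCs within and across groups. Many algorithms optimize this trade-off, but the form of an optimal fair score has remained unknown. We determine it for arbitrary populations with success probabilities $p(\vec x)\in(0,1)$, optimizing over all randomized, group-dependent scoring rules.

For any number of groups and any fairness score based on the within-group AUCs, the Pareto frontier is attained by *block rules*. A block rule pools intervals of $p$ in each group, sorts individuals by pooled probability, and ranks each pooled interval *backwards*. For two groups, block rules with a shift of the log-odds also cover a broad class of disparities involving cross-group AUCs. For the standard cross-group metrics no blocks are needed, and the optimum has a closed form. We also give a fully polynomial additive approximation of the frontier for a fixed number of groups, show that every optimal score may need arbitrarily many reversals, and determine exactly what is lost by forbidding them.

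## 1 Introduction

Many prediction systems deliver a score instead of a decision. Lenders and hospitals use the score to order individuals and choose a cut-off later. Learning such an order from binary outcomes is called *bipartite ranking*. Without fairness requirements its solution is classical: the AUC is maximized by sorting on $p(\vec x)=P[Y=1\mid\vec x]$ [3].

For classifiers, the optimum is also known under fairness requirements, where it consists of group-specific thresholds on $p$ [4, 8]. Wilms and Heitz [17] extend this to general fairness scores. They hold the fairness statistic of one group fixed and exchange decisions between two probability bins until only a threshold is left. That threshold may point in either direction.

To our knowledge, there is no corresponding result for scores. Vogel, Bellet and Clémençon [16] formulate AUC maximization under AUC-based fairness constraints and prove guarantees relative to the best score in a given class, without identifying that score. (We recall the missing analytical form being raised as an open direction in [15].) This paper addresses the question: *which scoring rules are Pareto-optimal for AUC and AUC-based fairness?*

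There are two obstacles. First, an AUC is quadratic in the rule, so the problem is not a linear program. Second, the best order of a pair need not extend to a ranking. Suppose fairness requires lowering the AUC within group 0. Take $p>p'>p''$, with the middle individual in group 1 and the others in group 0. The cross-group comparisons favour $p$ before $p'$ and $p'$ before $p''$, while the constraint favours $p''$ before $p$.

We overcome both obstacles by applying the exchange idea of [17] to the concave hull of a group's ROC curve, where the relevant quantities are affine in each vertex.

#### Contributions

- For any number of groups and any fairness score based on within-group AUCs, block rules attain the Pareto frontier (Theorem 3.5).
- For two groups, we extend this to disparities that combine within-group and cross-group AUCs (Theorem 3.6), and give closed forms for the standard cross-group metrics (Theorem 3.7). Together, these results solve each of the five constraints tabulated in [16], at every tolerance.
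- For a fixed number of groups, the frontier can be approximated in time polynomial in the inverse accuracy (Theorem 3.9).
- Every optimal score may need arbitrarily many reversals (Proposition 4.1). Without reversals, a given cross-group performance buys exactly half the reduction in within-group AUC (Proposition 5.1).

## 2 Related research

### 2.1 Fairness metrics for scores

Let $\mathrm{AUC}_{ab}$ be the probability that a random positive ($Y=1$) of group $a$ is ranked ahead of a random negative of group $b$. Table 1 lists the metrics collected in [16] and the optimal rules that we obtain. The last row is the Rawlsian criterion of [18].

| Metric | Quantity compared | Optimal rule |
|---|---|---|
| Within-group AUC [1, 2] | $\mathrm{AUC}_{aa}$ | block rule |
| xAUC [1, 9] | $\mathrm{AUC}_{01}$ and $\mathrm{AUC}_{10}$ | $\operatorname{logit}p+c_a$ |
| BNSP [1, 2] | AUC of the positives of $a$ against all negatives | $\operatorname{logit}p+c_a$ |
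| BPSN [2, 9] | AUC of all positives against the negatives of $a$ | $\operatorname{logit}p+c_a$ |
| Average equality gap [2] | $P[\text{positive of 0 ahead of positive of 1}]$ and $1/2$ | $-1/p+c_a$ |
| Maximin AUC [18] | $\min_{a,b}\mathrm{AUC}_{ab}$, maximized | $\operatorname{logit}p+c_a$ |

*Table 1. The first row holds for any number of groups, the others for two groups.*

### 2.2 Enforcing AUC-based fairness via constrained optimization

In-processing methods optimize surrogate objectives over a chosen model class [11, 16, 18, 19]. Their guarantees concern generalization or convergence. Post-processing methods preserve the order within each group. Kallus and Zhou [9] search over monotone transformations of one group's score. The xOrder algorithm [5] merges two sorted lists, and is proved globally optimal when fairness has weight zero. None of these works identifies the optimum over all rules.

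Singh, Kash and Ohannessian [13] study a different model, with exposure-based fairness for finite queries, and show that scoring is suboptimal there.

### 2.3 Exchange arguments and pooling

Besides the exchange idea of [17], our proofs use three known devices. Reflecting a non-concave part of an ROC curve is due to Flach and Wu [7]. Sliding a vertex along a line is classical in convex geometry [12]. Showing that the best orders of all pairs are induced by one score is the usual route to Bayes-optimal rankings [3, 14], and it suffices for our closed forms.

Interval poolings are also known to be the extreme points of majorization sets [10]. This does not imply our result, because an AUC constraint cuts such a set with a hyperplane and creates further extreme points.

## 3 Determining the Pareto frontier

We first fix notation (Section 3.1) and describe rules by curves (Section 3.2). We then characterize the optimal rules (Section 3.3) and compute them (Section 3.4).

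### 3.1 Problem statement and notation

An individual has features $\vec x$, which include a group $A\in\{0,\dots,K-1\}$, and an outcome $Y\in\{0,1\}$. We assume $0<p(\vec x)<1$ almost surely. Group $a$ has mass $m_a>0$, of which $m_a^+$ is positive and $m_a^-$ is negative.

A *rule* assigns a score $S$ based on $\vec x$ and on randomness drawn independently for each individual. Higher scores are ranked ahead, and ties are broken at random. With primes denoting an independent individual, let
$$C_{ab}=P[S\text{ ahead of }S',\ A=a,\ Y=1,\ A'=b,\ Y'=0].$$
Then $\mathrm{AUC}_{ab}=C_{ab}/(m_a^+m_b^-)$. The overall AUC, denoted $U$, is a fixed positive multiple of $\sum_{a,b}C_{ab}$. The *Bayes rule* sorts by $p$, and its matrix is $C^*$.

### 3.2 Scoring rules and their curves

Order group $a$ by decreasing $p$, splitting atoms at random. Let $u\in(0,m_a)$ be an individual's position, so that $p=p_a(u)$ with $p_a$ nonincreasing. Put
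$$L_a(t)=\int_0^t p_a(u)\,du .$$
A *curve* for group $a$ is a nondecreasing 1-Lipschitz function $P\le L_a$ that agrees with $L_a$ at $0$ and $m_a$. Its *deficit* is $D(P)=\int_0^{m_a}(L_a-P)$.

Let $\mathcal Q_a$ be the set of concave curves. Their slopes lie in $(0,1)$ almost everywhere. We call $Q\in\mathcal Q_a$ *inscribed* if it is affine on each component of $\{Q<L_a\}$, and we call these components its *blocks*. On a block, $Q'$ is the mean of $p$ over that block. Elsewhere $Q'=p_a$ almost everywhere.

**Definition 3.1.** A *block rule* is given by inscribed curves $Q_a$ and shifts $c_a$. It sorts individuals by decreasing
$$\operatorname{logit}Q_a'(u)+c_a .$$
Ties between groups follow a fixed priority. Ties within a group follow increasing $u$, except that every block is reversed. A *shift rule* is a block rule without blocks.

For two groups we allow two further options. We permit $c_0-c_1=\pm\infty$, which puts one group entirely ahead. If a group has no blocks, we may also split each tie between the groups: the first $\theta$-fraction of that group's tied members goes ahead of the other group's, and the rest goes behind.

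This order is induced by a real score, namely the population mass ranked behind the individual. If $p$ has no atoms within groups, the score is a deterministic function of $(p,A)$.

For a function $\chi$ with values in $[0,1]$, write
$$I(P_a,P_b,\chi)=\iint\chi(t,r)\,P_a'(t)\,\bigl(1-P_b'(r)\bigr)\,dt\,dr .$$

**Lemma 3.2.** *For every rule there are curves $P_a$ and indicator functions $\chi_{ab}$, with $\chi_{ab}(t,r)+\chi_{ba}(r,t)=1$ almost everywhere, such that*
$$C_{aa}=C_{aa}^*-D(P_a),\qquad C_{ab}=I(P_a,P_b,\chi_{ab})\quad(a\ne b).\tag{1}$$
*Moreover:*

*(i) $I(P_a,P_b,\chi_{ab})$ does not decrease when $P_a$ or $P_b$ is replaced by a pointwise larger curve.*

*(ii) There is $Q_a\in\mathcal Q_a$ with $Q_a\ge P_a$ and $D(Q_a)=D(P_a)/2$.*

*(iii) A block rule with curves $Q_a$ has $C_{aa}=C_{aa}^*-2D(Q_a)$ and $C_{ab}=I(Q_a,Q_b,\chi_{ab})$.*

The proof is in Appendix A. Here $P_a(t)$ is the positive mass among the top $t$ of group $a$, so $P_a$ is the group's ROC curve in other coordinates. The factor $1/2$ in (ii) matches the factor $2$ in (iii). It therefore remains to make a concave curve inscribed without changing its deficit.

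### 3.3 Pareto-optimal scoring rules

We begin with a single group. Let $\mathcal T$ be a compact convex set of linear maps $\mathbb R^2\to\mathbb R^n$. A map in $\mathcal T$ will describe how an individual is placed relative to the other groups. For $Q\in\mathcal Q_a$ and measurable $T:[0,m_a]\to\mathcal T$, define
$$\sigma(Q,T)=\Bigl(D(Q),\ \int_0^{m_a}T(t)\bigl(1,Q'(t)\bigr)\,dt\Bigr)\in\mathbb R^{1+n}.$$

**Theorem 3.3.** *Let $F$ and $G$ be affine functions on $\mathbb R^{1+n}$. For every $(Q,T)$ there is a pair $(Q^\circ,T^\circ)$, with $Q^\circ$ inscribed, such that*
$$F(\sigma(Q^\circ,T^\circ))=F(\sigma(Q,T)),\qquad G(\sigma(Q^\circ,T^\circ))\ge G(\sigma(Q,T)).$$

Appendix B gives the full proof. The idea is as follows. If $Q$ is a polygon, each edge is a bin of individuals, and moving a vertex exchanges individuals between two adjacent bins. The vector $\sigma$ is affine in that vertex. One of its two degrees of freedom keeps $F$ fixed. The other improves $G$ until the vertex reaches $L_a$ or two bins merge.

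We now consider all groups together.

**Definition 3.4.** Given a fairness score $FS$, a rule is *Pareto-optimal* if no rule is at least as good in both $U$ and $FS$ and strictly better in one. The pairs $(U,FS)$ of these rules form the *Pareto frontier*.

We allow weighted objectives. Let $s_{ab}=s_{ba}\ge0$ and $c_a\in\mathbb R$, and put $W=\sum_{a\ne b}s_{ab}e^{c_a}C_{ab}$. The choice $s\equiv1$, $c\equiv0$ gives the cross-group part of $U$, up to scale. For $Q=(Q_a)_a$, define
$$J(Q)=\sum_{a<b}s_{ab}\iint\max\bigl\{e^{c_a}Q_a'(t)(1-Q_b'(r)),\ e^{c_b}Q_b'(r)(1-Q_a'(t))\bigr\}\,dt\,dr .$$

**Theorem 3.5.** *A vector of losses $\Delta_a=C^*_{aa}-C_{aa}$ is attainable if and only if there are $Q_a\in\mathcal Q_a$ with $D(Q_a)=\Delta_a/2$. Among all rules with these losses, the maximum of $W$ is*
$$V(\Delta)=\max\{J(Q):\ Q_a\in\mathcal Q_a,\ D(Q_a)=\Delta_a/2\text{ for all }a\},\tag{2}$$
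*and a block rule with shifts $c_a$ attains it.*

*In particular, if $FS$ is any function of the within-group AUCs, every point of the Pareto frontier is attained by a block rule with zero shifts.*

*Proof.* Take a rule with losses $\Delta$, and let $Q_a$ be the curves from Lemma 3.2(ii). They are feasible in (2). By Lemma 3.2(i) and $\chi_{ab}+\chi_{ba}=1$,
$$W\le\sum_{a\ne b}s_{ab}e^{c_a}I(Q_a,Q_b,\chi_{ab})\le J(Q).$$

Conversely, suppose that (2) is feasible. It has a maximizer $Q$ by the compactness statement in Appendix B. Fix a group $a$, and let $\mathcal T$ consist of the linear maps given by
$$T(1,q)=\sum_{b\ne a}s_{ab}\int\Bigl[\varphi_b\,e^{c_a}q\,(1-Q_b')+(1-\varphi_b)\,e^{c_b}Q_b'\,(1-q)\Bigr]dr ,$$
with measurable $\varphi_b:[0,m_b]\to[0,1]$. This set is convex, and it is compact by weak* compactness. The terms of $J$ involving group $a$ sum to
$$\int\max_{T\in\mathcal T}T(1,Q_a'(t))\,dt .$$
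Choose a maximizing $T(t)$ by letting $\varphi_b$ indicate the larger of the two terms. Apply Theorem 3.3 with $F$ the first coordinate of $\sigma$ and $G$ the second. This makes $Q_a$ inscribed, preserves its deficit, and does not decrease $J$. The other curves are untouched, so we can repeat the step for every group.

Now take the block rule with the resulting curves and shifts $c_a$. By Lemma 3.2(iii), its losses are $\Delta$. For $q,\tilde q\in(0,1)$,
$$e^{c_a}q(1-\tilde q)>e^{c_b}\tilde q(1-q)\iff\operatorname{logit}q+c_a>\operatorname{logit}\tilde q+c_b .\tag{3}$$
So the rule selects the larger term in every integrand of $J$, and $W=J(Q)=V(\Delta)$.

For the last claim, $\Delta$ determines both $FS$ and the within-group part of $U$. ∎

The theorem needs no continuity or convexity of $FS$. The next result lets fairness depend on the cross-group AUCs as well.

**Theorem 3.6.** *Let $K=2$ and $F=\sum_{a,b}\gamma_{ab}C_{ab}$, where $\gamma_{00}\gamma_{11}\le0$ and $\gamma_{01}\gamma_{10}\le0$. For every attainable value $\eta$, the maximum of $U$ subject to $F=\eta$ is attained by a block rule with blocks in at most one group. These rules therefore attain the Pareto frontier for every fairness score that is a function of $F$.*

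The sign condition holds for every linear combination of the $\mathrm{AUC}_{ab}$ that changes sign when the two groups are interchanged. For the usual cross-group metrics, the blocks disappear.

**Theorem 3.7.** *Let $K=2$ and $\varepsilon\ge0$.*

*(a) The matrix of every rule is entrywise dominated by that of a shift rule. Hence shift rules attain the frontier for every fairness score that never worsens when an $\mathrm{AUC}_{ab}$ increases, including the maximin score.*

*(b) If $F$ is the xAUC, BNSP or BPSN disparity, a shift rule maximizes $U$ subject to $|F|\le\varepsilon$.*

*(c) If $F$ is the average equality gap, a score $-1/p+c_a$, with ties split as in Definition 3.1, maximizes $U$ subject to $|F|\le\varepsilon$. For the analogous gap between negatives, the score is $1/(1-p)+c_a$.*

Some methods output a lottery over models [11]. One rule is then drawn for everybody, and the matrices are averaged. In this setting no sign condition is needed, and any number of constraints on $C$ can be handled.

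**Corollary 3.8.** *For $K=2$, the matrix of every rule, and of every lottery, equals that of a lottery over at most five rules, each of which is a block rule or the complete reversal of one.*

Theorems 3.6 and 3.7 and Corollary 3.8 are proved in Appendix C.

### 3.4 Construction of the Pareto frontier

The number of orders of a set of probability bins is exponential in the number of bins. A block rule, however, uses up each group from the top, one interval at a time. This permits dynamic programming.

**Theorem 3.9.** *Let $0<\delta<1$ and $N=\lceil K/\delta^2\rceil$. Suppose that each $L_a$ and its integral are given at the multiples of $m_a/N$. With $(2K/\delta)^{O(K^2)}$ arithmetic operations, one can compute a list of rules and their matrices such that the matrix of every block rule is entrywise within $11\delta$ of a listed one.*

The proof is in Appendix D. For Lipschitz fairness scores covered by Theorems 3.5 and 3.6, the list thus contains an $O(\delta)$-approximation of every point of the frontier over *all* rules. The constant depends on $K$, the Lipschitz constant and the masses $m_a^\pm$.

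If $p$ is replaced by an estimate $\hat p$ with values in $(0,1)$, each $C_{ab}$ of each rule changes by at most $2E|\hat p-p|$. The guarantee degrades by an error of that order.

## 4 Illustrative examples

In both examples the two groups have equal mass and base rate $1/2$, so $U$ is the average of the four $\mathrm{AUC}_{ab}$. In group 0, $p$ is uniform on $(0,1)$.

**An exact frontier.** Let $p\equiv1/2$ in group 1, so that $\mathrm{AUC}_{11}=1/2$ for every rule. Rescale group 0 to mass one and put $H(t)=Q_0(t)-t/2$. Then $H$ is concave and $0\le H\le t(1-t)/2$. The constraint and objective in (2) become
$$\mathrm{AUC}_{00}=\tfrac16+8\int H,\qquad \mathrm{AUC}_{01}+\mathrm{AUC}_{10}=1+2\int|H'|=1+4\max H .$$
By concavity, $\max H\le\min\{2\int H,\ 1/8\}$. Triangles with apex on the parabola attain the first bound, and curves touching the parabola at $t=1/2$ attain the second. Hence, for $\mathrm{AUC}_{00}=v\in[1/2,5/6]$, the frontier is
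$$U=\tfrac14\Bigl(v+\tfrac12+\min\bigl\{v+\tfrac56,\ \tfrac32\bigr\}\Bigr).$$
At parity, $v=1/2$ and $U=7/12$. An optimal rule cuts group 0 at $p=(1+1/\sqrt3)/2$, reverses both parts, and places group 1 between them.

**Many reversals.** No fixed number of blocks suffices for all populations.

**Proposition 4.1.** *For every $k\ge6$ there is a population in which every rule maximizing $U$ subject to $\mathrm{AUC}_{00}=\mathrm{AUC}_{11}$ orders group 0, almost surely, as $k$ reversed blocks.*

*Proof.* A group with base rate $1/2$ has Bayes AUC $1/2+E|p-p'|$. For the uniform law on $\{1/k,\dots,(k-1)/k\}$, this equals $5/6-1/(3(k-1))$. For the uniform law on the two extreme points, it is at least $5/6$. Some mixture of these two laws therefore has full support and Bayes AUC $5/6-2/(3k^2)$. Give group 1 this law.

Reverse group 0 inside each interval $(j/k,(j+1)/k)$, and order all other pairs by $p$. Reversing an interval of length $\ell$ lowers $\mathrm{AUC}_{00}$ by $4\iint_{p>p'}(p-p')=2\ell^3/3$. So $\mathrm{AUC}_{00}=5/6-2/(3k^2)$, and parity holds. The rule maximizes both $\mathrm{AUC}_{11}$ and $\mathrm{AUC}_{01}+\mathrm{AUC}_{10}$, so it is optimal.

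Every optimal rule must attain these two maxima too. It therefore orders almost every cross-group pair by $p$. The atoms of group 1 then force the $k$ intervals into decreasing order. Under this restriction, $\mathrm{AUC}_{00}$ falls by the required $2/(3k^2)$ only if almost every pair inside each interval is reversed. ∎

## 5 Comparative study: order-preserving and calibrated scores

Theorem 3.7 justifies a restriction made in [5, 9]. When the base score is $p$, preserving the order within groups costs nothing under an xAUC or BNSP constraint. The search over all merges can even be replaced by a search over one shift and its tie-breaking fraction. Such methods cannot, however, change a within-group AUC.

A broader class consists of the *concave rules*, whose within-group ROC curves, or equivalently whose curves $P_a$, are concave. Under these rules, a higher score never signals a lower success probability within a group. The class contains every score that is calibrated within groups.

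**Proposition 5.1.** *Suppose that some concave rule has losses $\Delta$. Among such rules, the maximum of $W$ is $V(2\Delta)$. For zero shifts, it is attained by a score that averages $p$ over intervals and is calibrated within groups.*

*Proof.* For a concave rule, (1) gives $D(P_a)=\Delta_a$ and $W\le J(P)\le V(2\Delta)$. The proof of Theorem 3.5 provides inscribed curves $Q_a$ with deficits $\Delta_a$ and $J(Q)=V(2\Delta)$. Sort by $\operatorname{logit}Q_a'(u)+c_a$ and break ties at random. This rule has curves $Q_a$, hence losses $\Delta$, and it has $W=J(Q)$ by (3). For zero shifts we may use the score $Q_a'(u)$, which is calibrated. ∎

Reversal thus doubles the reduction in within-group AUC at the same cross-group performance. In the first example of Section 4, parity forces a concave rule to have $H=0$, and hence $U=1/2$. The best concave rule is no better than chance, while the best rule has AUC $7/12$.

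## 6 Discussion and conclusions

We have identified optimal scores for each of the standard AUC-based fairness metrics. The cross-group metrics call for a group-specific shift on a suitable scale. Equalizing within-group AUCs calls for pooling and local reversal. In all cases the frontier depends only on the joint distribution of $p$ and $A$.

Reversed blocks are the counterpart, for rankings, of upper-bound thresholds [17] and cherry-picking [6]. By Proposition 4.1, there are populations on which every optimal method must use them. This may be a reason to question within-group AUC parity as a goal. Proposition 5.1 gives the optimal alternative if reversals are ruled out.

The results have limitations. Without a lottery, block rules can be strictly suboptimal when within-group parity and xAUC parity are imposed together (Appendix E), and we do not characterize that optimum. Disparities that violate the sign condition of Theorem 3.6 are covered only with lotteries. We also do not treat the members of the family in [16] that mix an average equality gap with other terms, cross-group parity for three or more groups, or rules that cannot use $A$.

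## A Proof of Lemma 3.2

After random tie-breaking, we may assume that the score has a continuous distribution. Define the *rank* of a member of group $a$ as the mass of that group ahead of them. Ranks are distributed according to Lebesgue measure on $(0,m_a)$. Let
$$P_a(t)=P[A=a,\ Y=1,\ \text{rank}\le t]=E\bigl[p\,\mathbf 1\{A=a,\ \text{rank}\le t\}\bigr].$$
Among selections of mass $t$ from group $a$, the one with the largest values of $p$ has the most positive mass. Hence $P_a\le L_a$, and $P_a$ is a curve. The success probability at rank $t$ is $P_a'(t)$, so
$$C_{aa}=\int P_a(1-P_a')=\int P_a-\tfrac12(m_a^+)^2=C^*_{aa}-D(P_a).$$

Within a group, the score is almost surely a decreasing function of the rank. Let $\chi_{ab}(t,r)$ indicate that rank $t$ of group $a$ is ahead of rank $r$ of group $b$. It is nonincreasing in $t$ and nondecreasing in $r$. Conditioning on the two ranks gives the second identity in (1).

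**(i)** For fixed $r$, the set $\{t:\chi_{ab}=1\}$ is an initial interval with some endpoint $\tau$, and $\int\chi_{ab}P_a'\,dt=P_a(\tau)$. For fixed $t$, the set $\{r:\chi_{ab}=1\}$ is a final interval starting at some $\rho$, and
$$\int\chi_{ab}(1-P_b')\,dr=m_b^--\rho+P_b(\rho).$$
Both expressions increase with the curve, and the remaining factor of the integrand is nonnegative.

**A reflection identity.** Let $P$ be the curve of a rule, and take countably many disjoint open intervals of ranks. Let $\bar P$ be obtained by replacing $P$ by its chord on each interval. Reversing the ranks inside each interval gives another rule. Its curve $P^\sharp$ equals $P$ outside the intervals, and on an interval $(\alpha,\beta)$ it is
$$P^\sharp(t)=P(\alpha)+P(\beta)-P(\alpha+\beta-t).$$
Integration gives
$$D(P^\sharp)=2D(\bar P)-D(P).\tag{4}$$

**(ii)** Let $\bar P$ be the least concave majorant of $P_a$. Since $L_a$ is concave, $\bar P\le L_a$. Moreover, $\bar P$ is the chord of $P_a$ on each component of $\{P_a<\bar P\}$. As $P^\sharp$ is the curve of a rule, $D(P^\sharp)\ge0$, so (4) gives $D(\bar P)\ge D(P_a)/2$. A suitable convex combination of $\bar P$ and $L_a$ has deficit exactly $D(P_a)/2$.

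**(iii)** Apply (4) with $P=L_a$ and $\bar P=Q_a$. For the cross-group entries, note that comparisons with other groups are constant across each block. We may therefore replace $p$ by its mean on each block. ∎

## B Proof of Theorem 3.3

**Compactness.** By the Arzelà–Ascoli theorem, every sequence $Q_N$ in $\mathcal Q_a$ has a subsequence converging uniformly to some $Q\in\mathcal Q_a$. By concavity, the derivatives converge almost everywhere, and hence in $L^1$. Every sequence of maps $T_N:[0,m_a]\to\mathcal T$ has a weak* convergent subsequence. Its limit takes values in $\mathcal T$, because $\mathcal T$ is closed and convex. Along such subsequences, $\sigma$ and $J$ converge to their values at the limit.

A uniform limit of inscribed curves is inscribed. Indeed, if $Q<L_a$ on a compact interval, then $Q_N<L_a$ there for large $N$. So $Q_N$, and hence $Q$, is affine on that interval.

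**Polygons.** Suppose first that $Q$ is a polygon with vertices $z_0,\dots,z_k$, and that $T$ has a constant value $T_i$ on each edge $v_i=z_i-z_{i-1}$. The second component of $\sigma$ is then $\sum_iT_iv_i$.

Two operations preserve $\sigma$. We may delete an edge of length zero. We may also merge adjacent collinear edges $\alpha v$ and $\beta v$ with maps $T_i$ and $T_{i+1}$, assigning the map $(\alpha T_i+\beta T_{i+1})/(\alpha+\beta)\in\mathcal T$ to the new edge. We apply these operations whenever possible, so that the slopes are strictly decreasing.

Suppose that $z_j$ lies strictly below the graph of $L_a$. Then $0<j<k$. Let $\kappa^+$ be the slope of $v_{j-1}$, or $1$ if $j=1$. Let $\kappa^-$ be the slope of $v_{j+2}$, or $0$ if $j=k-1$. Consider the triangle bounded by

- the chord from $z_{j-1}$ to $z_{j+1}$,
- the line through $z_{j-1}$ with slope $\kappa^+$, and
- the line through $z_{j+1}$ with slope $\kappa^-$.

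Let $Z$ be the part of this triangle on or below the graph of $L_a$. It is compact and convex, and it contains $z_j$. Replacing $z_j$ by any $z\in Z$ gives a concave polygon whose vertices lie on or below $L_a$. Since $L_a$ is concave, this polygon belongs to $\mathcal Q_a$.

Keep the maps $T_i$ fixed. Then $\sum_iT_iv_i$ is affine in $z$. Writing $z=(t,h)$ and $z_i=(t_i,h_i)$, the area under the two moving edges is
$$\tfrac12\bigl[(t-t_{j-1})(h+h_{j-1})+(t_{j+1}-t)(h+h_{j+1})\bigr].$$
The products $th$ cancel, so the deficit is affine in $z$ as well.

Choose a line through $z_j$ on which $F\circ\sigma$ is constant. It meets $Z$ in a segment, possibly a single point. At one endpoint of this segment, $G\circ\sigma$ is at least its value at $z_j$. Move the vertex there. It now lies on the boundary of $Z$, and there are three cases.

1. It lies on the graph of $L_a$. The number of vertices strictly below the graph falls.
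2. It lies on the chord, or on the extension of $v_{j-1}$ or $v_{j+2}$. Then an edge is deleted or two edges merge.
3. It lies on the line $h=t$ (if $j=1$) or on the line $h=m_a^+$ (if $j=k-1$). Since $h\le L_a(t)\le\min\{t,m_a^+\}$, we are in case 1.

In every case, the number of edges plus the number of vertices strictly below the graph decreases. After finitely many moves all vertices lie on the graph, and the polygon is inscribed.

**General curves.** Let $Q_N$ interpolate $Q$ on $N$ equal cells, and let $T_N$ be the average of $T$ on each cell. Then
$$\int T_N(1,Q_N')=\int T(1,Q_N')\longrightarrow\int T(1,Q'),$$
so $\sigma(Q_N,T_N)\to\sigma(Q,T)$. Apply the polygon case for each $N$, and pass to a convergent subsequence of the results. The limit is inscribed, has the same value of $F$, and has no smaller value of $G$. ∎

## C Proofs for two groups

Let $\mathcal T$ consist of the linear maps given by
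$$T(1,q)=\Bigl(q\int\varphi\,(1-p_1),\ \ (1-q)\int\psi\,p_1\Bigr),$$
where $\varphi,\psi\ge0$ and $\varphi+\psi\le1$ on $[0,m_1]$. This set is compact and convex. For $Q\in\mathcal Q_0$, let $R(Q)$ be the set of all integrals $\int T(t)(1,Q'(t))\,dt$ with $T(t)\in\mathcal T$. It is a compact convex subset of $\mathbb R^2_+$. Scaling $\varphi$ and $\psi$ shows that it contains every nonnegative vector lying below one of its points.

Taking $\varphi=\chi_{01}(t,\cdot)$ and $\psi=1-\varphi$, Lemma 3.2(i) gives, for every rule,
$$(C_{01},C_{10})\in R(Q)\quad\text{whenever }Q\in\mathcal Q_0\text{ and }Q\ge P_0.\tag{5}$$

**Lemma C.1.** *Let $Q$ be inscribed, $y\in R(Q)$ and $0\ne d\in\mathbb R^2_+$. The last point of $R(Q)$ on the ray from $y$ in direction $d$ equals $(C_{01},C_{10})$ for a block rule with curves $(Q,L_1)$.*

*Proof.* The ray stays in $\mathbb R_+^2$, so its last point $\bar y$ lies on the boundary of $R(Q)-\mathbb R_+^2$. Hence $\bar y$ maximizes a linear function with coefficients $0\ne\lambda\in\mathbb R^2_+$ over $R(Q)$. Writing $q=Q'(t)$, the maximum is
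$$\iint\max\{\lambda_1q(1-p_1),\ \lambda_2p_1(1-q)\}.$$
Almost everywhere, a maximizer has $\varphi=1$ where the first term is larger, $\psi=1$ where the second is larger, and $\varphi+\psi=1$ at ties.

If one coordinate of $\lambda$ is zero, one group is entirely ahead. Otherwise, by (3), the untied pairs contribute what they do under the block rule with $c_0-c_1=\log(\lambda_1/\lambda_2)$.

Let $\tau_1$ and $\tau_2$ be the integrals of $q(1-p_1)$ and $p_1(1-q)$ over the tied pairs. These pairs contribute a nonnegative vector whose inner product with $\lambda$ is $\lambda_1\tau_1=\lambda_2\tau_2$. That vector is $((1-\theta)\tau_1,\theta\tau_2)$ for some $\theta\in[0,1]$. Since $p_1$ is constant within each tie, splitting group 1 with fraction $\theta$ produces it. ∎

**Proof of Theorem 3.6.** Changing the signs of $F$ and $\eta$ if necessary, assume $\eta\le F(C^*)$. Relabel the groups so that $\gamma_{11}\le0$. Let $\mathcal S$ be the set of matrices $M$ with
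$$M_{00}=C_{00}^*-2D(Q),\qquad M_{11}=C^*_{11},\qquad (M_{01},M_{10})\in R(Q)$$
for some $Q\in\mathcal Q_0$. It is compact by Appendix B.

Take any rule with $F(C)=\eta$, and raise $C_{11}$ to $C_{11}^*$. By (5), the resulting matrix lies in $\mathcal S$, with $Q$ from Lemma 3.2(ii). It has $F\le\eta$ and no smaller $U$. Connect it to $C^*$ in two stages.

1. Move $Q$ linearly to $L_0$, keeping the cross-group entries fixed. The path stays in $\mathcal S$ by (5).
2. Move the cross-group entries linearly to those of $C^*$, inside the convex set $R(L_0)$.

In neither stage does $U$ decrease, since the Bayes rule maximizes both $C_{00}$ and $C_{01}+C_{10}$. At the end $F\ge\eta$, so some point of the path has $F=\eta$.

Consequently, the maximum of $U$ over $\mathcal S\cap\{F=\eta\}$ is an upper bound for all rules with $F=\eta$. On $\mathcal S$, both $F$ and $U$ are affine in $\sigma(Q,T)$. By Theorem 3.3, the maximum is attained with $Q$ inscribed.

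Since $\gamma_{01}\gamma_{10}\le0$, there is $0\ne d\in\mathbb R_+^2$ with $\gamma_{01}d_1+\gamma_{10}d_2=0$. Moving the cross-group entries along $d$ preserves $F$ and does not decrease $U$. Lemma C.1 and Lemma 3.2(iii) now give a block rule attaining the upper bound. ∎

**Proof of Theorem 3.7.** (a) Apply (5) and Lemma C.1 with $Q=L_0$. A shift rule has maximal diagonal entries.

(b) Up to sign, each of the three disparities has the form
$$F=\mu_0(C_{01}+E_0)-\mu_1(C_{10}+E_1),\qquad\mu_0,\mu_1>0,$$
where $(E_0,E_1)$ is $(0,0)$, $(C_{00},C_{11})$ or $(C_{11},C_{00})$, respectively. Write $\Sigma=\sum_{a,b} C_{ab}$. For $\lambda\in[-1/\mu_0,1/\mu_1]$, all coefficients of $\Sigma+\lambda F$ are nonnegative. By (3), any shift rule with
$$e^{c_0-c_1}=\frac{1+\lambda\mu_0}{1-\lambda\mu_1}$$
orders every pair optimally for this objective. The ratio runs through $[0,\infty]$, so every shift rule maximizes $\Sigma+\lambda F$ for some $\lambda$.

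Over shift rules, $F$ is a constant plus a distribution function evaluated at $c_0-c_1$. It is the distribution function of $\operatorname{logit}p_1-\operatorname{logit}p_0$ under the weight $\mu_0p_0(1-p_1)+\mu_1p_1(1-p_0)$, and $\theta$ fills its jumps. Thus the values of $F$ form an interval, which contains $F(C^*)$. It also contains $0$, because $F\ge0$ when group 0 is entirely ahead and $F\le0$ when it is entirely behind.

If $|F(C^*)|\le\varepsilon$, the shift rule with $c_0=c_1$ and $\theta=1/2$, whose matrix is $C^*$, is optimal. Otherwise, suppose $F(C^*)>\varepsilon$; the other case is symmetric. Take a shift rule with $F=\varepsilon$, with value $\Sigma^\circ$ and multiplier $\lambda$. Then
$$\Sigma^\circ+\lambda\varepsilon\ \ge\ \Sigma(C^*)+\lambda F(C^*)\ \ge\ \Sigma^\circ+\lambda F(C^*),$$
so $\lambda\le0$. Every rule with $F\le\varepsilon$ therefore has $\Sigma\le\Sigma^\circ+\lambda(\varepsilon-F)\le\Sigma^\circ$.

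(c) Absorb the normalization of $F$ into $\lambda$. Placing a member of group 0 ahead of a member of group 1, instead of behind, changes the integrand of $\Sigma+\lambda F$ by
$$p_0-p_1+\lambda p_0p_1=p_0p_1\bigl(-1/p_0+\lambda+1/p_1\bigr).$$
So the score $-1/p+\lambda\mathbf 1\{A=0\}$ orders all pairs optimally, including those within a group. As in (b), varying $\lambda\in\mathbb R$ and $\theta$ gives every gap in $(-1/2,1/2)$, and the last paragraph of (b) applies. For negatives, use
$$p_0-p_1+\lambda(1-p_0)(1-p_1)=(1-p_0)(1-p_1)\Bigl(\tfrac1{1-p_0}+\lambda-\tfrac1{1-p_1}\Bigr).\qquad∎$$

**Proof of Corollary 3.8.** Let $\mathcal B$ be the set of matrices given by the formulas of Lemma 3.2(iii), where $Q_0,Q_1$ are inscribed and $\chi_{01}=1-\chi_{10}$ maximizes $\lambda C_{01}+(1-\lambda)C_{10}$ over all $[0,1]$-valued functions, for some $\lambda\in[0,1]$.

The set $\mathcal B$ is compact by the argument of Appendix B, because the maximal value is continuous in $(Q_0,Q_1,\lambda)$. It contains the matrices of all block rules. By the analysis of ties in Lemma C.1, each of its elements is a mixture of two block rules with opposite priorities. Complete reversal acts by $C_{ab}\mapsto m_a^+m_b^--C_{ab}$. Hence the convex hull $\mathcal H$ of the matrices of block rules and their reversals is compact.

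Take any rule and any linear function $\sum_{a,b} w_{ab}C_{ab}$. We show that some element of $\mathcal H$ does at least as well.

- If $w_{01},w_{10}>0$, apply Theorem 3.5 with $s_{01}=1$, $e^{c_0}=w_{01}$ and $e^{c_1}=w_{10}$.
- If $w_{01},w_{10}<0$, apply the first case to the reversed rule and $-w$, and reverse the result.
- Otherwise, putting one group entirely ahead maximizes the cross-group terms. Theorem 3.5 supplies inscribed curves that reproduce the diagonal.

By separation, the matrix of the rule lies in $\mathcal H$, and so does that of any lottery. Carathéodory's theorem in $\mathbb R^4$ gives the bound of five. ∎

## D Proof of Theorem 3.9

A *grid rule* is built in steps. Each step chooses a group $a$ and appends, in reversed order, its next interval $(t_a,\tilde t_a)$ of positions $u$. Endpoints are multiples of $m_a/N$.

Let $t_b$ be the mass of group $b$ already placed. Let $\pi=L_a(\tilde t_a)-L_a(t_a)$ and $\nu=\tilde t_a-t_a-\pi$ be the positive and negative mass of the new interval. The step adds $L_b(t_b)\,\nu$ to $C_{ba}$ for every $b$. It adds a further
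$$\int_{t_a}^{\tilde t_a}\bigl(L_a(\tilde t_a)-L_a(t)\bigr)dt-\pi^2/2$$
to $C_{aa}$. These increments depend only on the current positions and the step.

Round each entry of the increment down to a multiple of $\delta/(KN)$. Use the positions and the sum of the rounded increments as the state, and store one sequence of steps for each reachable state. There are at most $(N+1)^K(KN/\delta+1)^{K^2}$ states, each with at most $KN$ successors. A rule has at most $KN$ steps, so every grid rule is entrywise within $\delta$ of a stored rule.

It remains to approximate a block rule by a grid rule. Each $C_{ab}$ changes by at most the probability that a random pair changes order. Each block occupies consecutive places in the ranking. We make three changes.

1. Undo the reversal in all blocks of mass at most $\delta$. This affects a random pair with probability at most $\delta$. Fewer than $1/\delta$ blocks remain.
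2. Cut the rest of the ranking into at most $3/\delta$ consecutive stretches of mass at most $\delta$. In a stretch, the members of each group form an interval of positions $u$. List them group by group, each interval reversed. This again affects a pair with probability at most $\delta$.
3. The ranking now consists of at most $4K/\delta$ reversed intervals. Round their endpoints down to the grid. This reassigns mass at most $4K/(\delta N)\le4\delta$, and so affects a pair with probability at most $8\delta$.

Together with the rounding of increments, the error is at most $11\delta$. ∎

## E Two simultaneous constraints

Take the first population of Section 4, with group 0 rescaled to mass one. Require both $\mathrm{AUC}_{00}=1/2$ and $\mathrm{AUC}_{01}=\mathrm{AUC}_{10}$. Let $\tau$ be the mass of group 0 ahead of a random member of group 1. Then
$$\mathrm{AUC}_{01}=2E[P_0(\tau)],\qquad\mathrm{AUC}_{10}=1-2E[\tau-P_0(\tau)].$$
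The two constraints give $E\tau=1/2$ and $U=1/2+E[P_0(\tau)-\tau/2]$.

**Block rules.** Here $P_0\le Q_0$, so Jensen's inequality gives $U\le1/2+H(1/2)$. Since $\mathrm{AUC}_{00}=1/2$, the block lengths satisfy $\sum_i\ell_i^3=1/2$. The largest length $\ell$ therefore satisfies $\ell^2\ge1/2$ and $\ell^3+(1-\ell)^3\ge1/2$. Hence $\ell\ge1/2+1/(2\sqrt3)$.

This block contains $t=1/2$, at distances $\alpha,\beta\le1/2$ from its ends. From $(1/2-\alpha)(1/2-\beta)\ge0$ we get $\alpha\beta\ge\ell/2-1/4\ge1/(4\sqrt3)$. Thus
$$U\le\tfrac12+\tfrac18-\tfrac{\alpha\beta}2\le\tfrac58-\tfrac1{8\sqrt3}<0.553 .$$

**A better rule.** Split group 0 into two tiers. Individuals with $p>5/6$ go to the upper tier, those with $p<1/6$ go to the lower tier, and the rest toss a fair coin. Place group 1 between the tiers. Then $\tau=1/2$ and $P_0(1/2)-1/4=5/72$.

Reversing both tiers gives $\mathrm{AUC}_{00}=1/6+4(5/72+1/81)=40/81<1/2$. Ordering both tiers at random gives $23/36>1/2$. Ordering each tier by $-p$ plus Gaussian noise interpolates continuously between these values, so some noise level gives exactly $1/2$. That rule meets both constraints and has $U=41/72>0.569$. ∎
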